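\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\bC}{\mathbb C}
\newcommand{\bR}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\cO}{\mathcal O}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{alg}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[The Largest Rank for Incomplete Tensor Decompositions]
{A Short Proof of the Largest Rank Formula for Incomplete Tensor
Decompositions and Diagonal Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Guo, Nie and Yang learn a diagonal Gaussian mixture by decomposing a
symmetric tensor of order $m$ from its entries with distinct labels. They
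determine the largest rank that their algorithm can compute when the
dimension is at least about $m^2/4$. We give a short proof of this theorem.
A single estimate from Pascal's rule replaces their case analysis, and the
resulting argument already works in dimension about $m^2/6$. We also give
short proofs of the accompanying error bounds, with two necessary
corrections. No result of the original paper is assumed.
\end{abstract}

\maketitle

\section{Introduction}

A diagonal Gaussian mixture in $\bR^d$ is a distribution
$\sum_{i=1}^r\omega_i\,\mathcal N(\mu_i,\Sigma_i)$ with positive weights
$\omega_i$ and diagonal covariance matrices $\Sigma_i$. The learning problem
asks for these parameters, given samples. Inside one component the
coordinates are independent. Hence the $m$th moment tensor $M_m$ agrees with
$\sum_i\omega_i\mu_i^{\otimes m}$ at every entry whose labels are pairwise
distinct. One is thus led to decompose a symmetric tensor of which only
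these entries are known.

Guo, Nie and Yang \cite{GNY} designed an algorithm for this task and
determined how many components it can handle. Let $m\ge3$, and put
\[
n=d-1,\qquad p^*=\Big\lfloor\frac{m-1}{2}\Big\rfloor,\qquad q^*=m-1-p^*.
\]
Let $k^*$ be the largest integer $k$ with
$\binom{k}{p^*}\le\binom{n-1-k}{q^*}$. Their main theorem
\cite[Theorem~3.7]{GNY} says that if
\begin{equation}\label{eq:old}
n\ge\max\Big\{2m-1,\ \frac{m^2}{4}-1\Big\},
\end{equation}
then the largest rank the algorithm can compute is
\begin{equation}\label{eq:rmax}
r_{\max}=\max\left\{\binom{k^*}{p^*},\ \binom{n-2-k^*}{q^*}\right\}.
\end{equation}
The purpose of this paper is to prove this more simply.

\subsection*{Related Work}
The algorithm of \cite{GNY} extends the third order method of \cite{GNY22}
and is derived from Nie's generating polynomials \cite{Nie}. Its spectral
step is a simultaneous diagonalization, a classical technique
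\cite{Harshman,LRA}, and we analyze it as such. Splitting the coordinates of
a product mixture into blocks is also well established. It is used by
Allman, Matias and Rhodes \cite{AMR}, by Bhaskara et al.\ \cite{BCMV}, and by
Gordon et al.\ \cite{GMRS}. Schramm and Weitz \cite{SW} instead complete the
missing entries of the tensor.

The only earlier proof of \eqref{eq:rmax} known to us is the one in
\cite{GNY}. Its main work is \cite[Lemma~3.6]{GNY}, which maximizes the
smaller of two binomial coefficients. From that proof we keep two ideas:
moving the lower indices together one step at a time, and bounding the
smaller coefficient through the product of the two. Product inequalities of
this kind are familiar from the study of log-concavity in Pascal's triangle;
see Su and Wang \cite{SuWang}. In the error analysis we keep the idea,
used for \cite[Theorem~4.2]{GNY}, of running the algorithm again on the
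fitted tensor.

\subsection*{Contributions}
The proof in \cite{GNY} compares the optimal splittings for two consecutive
degrees. It branches on their relative position, on which binomial
coefficient attains the optimum, and on the parities of $m$ and $n$, and it
ends with the discriminant of a quadratic. We fix the rank instead and take
the smallest first block that accommodates it. Pascal's rule and one product
inequality show that the remaining block is large enough
(Lemma~\ref{lem:balance}). None of the above cases arises. This proves
\eqref{eq:rmax} under a hypothesis weaker than \eqref{eq:old}
(Theorem~\ref{thm:rank}). It also covers a situation in which an inequality
used in \cite{GNY} fails (Remark~\ref{rem:rank}).

The correctness of the algorithm comes from one matrix factorization, and
the error bounds \cite[Theorems~4.2 and~5.2]{GNY} then come from the
smoothness of its steps. Two corrections are needed along the way. One
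linear system must be changed for certain sparse vectors
(Remark~\ref{rem:sparse}), and moments of even order cannot determine the
signs of the means (Remark~\ref{rem:sign}).

Section~\ref{sc:pre} fixes notation. Section~\ref{sc:dec} contains the
complete proof of the rank formula. Sections~\ref{sc:err} and~\ref{sc:gmm},
on which that proof does not depend, treat perturbed tensors and Gaussian
mixtures.

\section{Preliminary}\label{sc:pre}

\subsection*{Notation}
Coordinates of $\bC^{n+1}$ are labelled $0,\dots,n$. For a set $X$, the
family of its $s$-element subsets is $\binom Xs$, and
$\Omega_s=\binom{\{0,\dots,n\}}{s}$. For a vector $v$, a set of labels $S$
and a family $\cB$ of such sets, write
\[
v^S=\prod_{j\in S}v_j,\qquad [v]_{\cB}=(v^S)_{S\in\cB}.
\]
If $\cF$ is a symmetric tensor of order $m$ and $S\in\Omega_m$, then $\cF_S$
is the entry whose labels are the elements of $S$. The subtensor of entries
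with distinct labels is $\cF_{\Omega_m}$. All norms are Euclidean
(Hilbert--Schmidt). Generic means outside a proper algebraic subset, over
$\bR$ or over $\bC$.

For an $r$-tuple $z=(z_1,\dots,z_r)$ of vectors
$z_i=(z_{i0},\dots,z_{in})$, put
\[
\cF(z)=z_1^{\otimes m}+\dots+z_r^{\otimes m}.
\]
We identify tuples that differ by reordering and by multiplying the vectors
by $m$th roots of unity. Accordingly, $\dist(z,z')$ is the least value of
$\max_i\|z_i-z'_i\|$ over all representatives.

We set $\binom ab=0$ for integers $a<b$. Then $\binom ab$ is nondecreasing
in $a$, and
\begin{equation}\label{eq:unimodal}
\binom ab\le\binom ac\qquad\text{if } 0\le b\le c\text{ and } b+c\le a.
\end{equation}
We also use the following fact: if $a_1,\dots,a_r$ are nonzero vectors and
$b_1,\dots,b_r$ are linearly independent, then the products $a_i\otimes b_i$
are linearly independent.

\section{Incomplete Tensor Decompositions and the Largest Rank}\label{sc:dec}

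Choose $1\le p\le m-2$ and an integer $k$, and put $q=m-1-p$. Call $(p,k)$
\emph{admissible} for $r\ge1$ if
\begin{equation}\label{eq:adm}
\binom kp\ge r\qquad\text{and}\qquad\binom{n-1-k}{q}\ge r.
\end{equation}
Split the nonzero labels into $K=\{1,\dots,k\}$ and $L=\{k+1,\dots,n\}$. Let
$\cB$ consist of the lexicographically first $r$ members of $\binom Kp$. For
$l\in L$, let $\cO_l=\binom{L\setminus\{l\}}{q}$ and
\[
A_l=\big(\cF_{\{0\}\cup S\cup J}\big)_{J\in\cO_l,\,S\in\cB},\qquad
C_l=\big(\cF_{\{l\}\cup S\cup J}\big)_{J\in\cO_l,\,S\in\cB}.
\]
The algorithm requires \eqref{eq:adm}. Without the first inequality $\cB$
does not exist, and without the second $A_l$ has fewer rows than columns.

Here is \cite[Algorithm~3.4]{GNY} in this notation. The matrices $N_l$ are
the blocks of what is called the generating matrix there. Linear systems are
solved in the least squares sense.

\begin{alg}\label{alg:dec}
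(Decomposition from entries with distinct labels.)
\begin{itemize}
\item[Input:] $\cF_{\Omega_m}$, a rank $r$, an admissible pair $(p,k)$, and
$\xi\in\bC^L$.
\item[Step 1.] For each $l\in L$, solve $A_lN_l^T=C_l$ for $N_l$.
\item[Step 2.] Find unit eigenvectors $e_1,\dots,e_r$ of
$N(\xi)=\sum_{l\in L}\xi_lN_l$. Set $u_{i0}=1$, and $u_{il}=e_i^HN_le_i$ for
$l\in L$.
\item[Step 3.] Solve in turn for the numbers $\gamma_{iS}$, for $u_{ij}$
($j\in K$), and for $\lambda_i$:
\begin{align}
\cF_{\{0\}\cup S\cup J}&=\textstyle\sum_i\gamma_{iS}\,u_i^J,
 && S\in\tbinom Kp,\ J\in\tbinom Lq,\label{eq:s1}\\
\cF_{\{j\}\cup S\cup J}&=\textstyle\sum_iu_{ij}\,\gamma_{iS}\,u_i^J,
 && S\in\tbinom{K\setminus\{j\}}p,\ J\in\tbinom Lq,\label{eq:s2}\\
\cF_R&=\textstyle\sum_i\lambda_i\,u_i^R, && R\in\Omega_m.\label{eq:s3}
\end{align}
\item[Output:] The vectors $\lambda_i^{1/m}u_i$, $i=1,\dots,r$.
\end{itemize}
\end{alg}

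Call a run \emph{regular} if all its linear systems have full column rank
and $N(\xi)$ has $r$ distinct eigenvalues.

\begin{theorem}\label{thm:exact}
Let $z$ be any $r$-tuple. If the run on $\cF(z)$ is regular, then it returns
$z$. The run is regular under the following conditions:
\begin{itemize}
\item[(i)] $z_{i0}\ne0$ for all $i$;
\item[(ii)] the vectors $[z_i]_{\cB}$ are linearly independent;
\item[(iii)] for each $l\in L$, the vectors $[z_i]_{\cO_l}$ are linearly
independent;
\item[(iv)] the $r$ numbers $\sum_{l\in L}\xi_lz_{il}/z_{i0}$ are distinct;
\item[(v)] each $z_i$ has at least $p+1$ nonzero entries with labels in $K$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $V$ and $W_l$ have columns $[z_i]_{\cB}$ and $[z_i]_{\cO_l}$, and let
$Z_j=\diag(z_{1j},\dots,z_{rj})$. Then
\[
A_l=W_lZ_0V^T,\qquad C_l=W_lZ_lV^T.
\]
So all the $A_l$ have rank $r$ exactly when (i)--(iii) hold, and in that case
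$N_l=VZ_lZ_0^{-1}V^{-1}$. The eigenvalues of $N(\xi)$ are then the numbers
in (iv). If they are distinct, the $e_i$ are multiples of the columns of
$V$, and Step~2 gives $u_{il}=z_{il}/z_{i0}$. The systems of Step~3 are
solved exactly by
\[
u_i=z_i/z_{i0},\qquad \lambda_i=z_{i0}^m,\qquad \gamma_{iS}=\lambda_iu_i^S.
\]
In a regular run these solutions are unique, so the output is $z$.

It remains to check the ranks in Step~3 under (i)--(v). The vectors
$b_i=[u_i]_{\binom Lq}$ are independent by (iii), and they are the columns
of \eqref{eq:s1} for each $S$. The columns of \eqref{eq:s2} are
$(\gamma_{iS})_{S\not\ni j}\otimes b_i$, whose first factors are nonzero by
(v). The rows $R=\{0\}\cup S\cup J$ of \eqref{eq:s3} with $S\in\cB$ form the
matrix with columns $[u_i]_{\cB}\otimes b_i$. Thus all three systems have
full column rank.
\end{proof}

In particular, under (i)--(v) no other $r$-tuple has the entries
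$\cF(z)_{\Omega_m}$, since it would produce the same run.

\begin{remark}\label{rem:sparse}
Condition (v) is absent from \cite[Theorem~3.5]{GNY}. However, if $z_i$ has
exactly $p$ nonzero entries in $K$ and $j$ is the label of one of them, then
the $i$th column of \eqref{eq:s2} vanishes. The remedy is to use $(p-1,q+1)$
in place of $(p,q)$ in \eqref{eq:s1} and \eqref{eq:s2}. The proof then needs
only $p$ nonzero entries, which (ii) provides. It also needs the vectors
$[u_i]_{\binom L{q+1}}$ to be independent. Given a relation with
coefficients $c_i$, its rows $\{l\}\cup J$ with $J\in\cO_l$ yield
$c_iu_{il}=0$ for all $i$ and $l\in L$, by (iii). No $u_i$ vanishes on all
of $L$, so every $c_i$ is zero. With this change, (v) can be deleted from
every statement in this paper.
\end{remark}

We say that the algorithm \emph{can compute rank $r$} if, for some
admissible pair, it recovers $z$ from $\cF(z)_{\Omega_m}$ for generic $z$
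and $\xi$. To find the largest such $r$, we show that admissibility survives
when the two lower indices in \eqref{eq:adm} are moved closer together.

\begin{lemma}\label{lem:balance}
Let $2\le p\le q$ and $p+q=m-1$. Assume that $n\ge2m-1$ and
$3n\ge2(p^2+4p-2)$. Suppose that integers $x,y$ with $x+y=n-1$ satisfy
\[
\binom{x}{p-1}\ge r\qquad\text{and}\qquad\binom{y}{q+1}\ge r,
\]
where $r\ge1$. If $k$ is the least integer with $\binom kp\ge r$, then
$\binom{n-1-k}{q}\ge r$.
\end{lemma}

\begin{proof}
Put $a=k-1$ and $b=n-1-k$, so that $a+b=n-2$ and $\binom ap<r$. Suppose that
$\binom bq<r$ as well. Then $a\ge b$, for otherwise $b\ge k$ and
$b\ge\frac{n-1}2\ge p+q$, and \eqref{eq:unimodal} would give
$\binom bq\ge\binom bp\ge r$. Hence $a\ge\frac n2-1\ge2p-1$, and so
$\binom a{p-1}\le\binom ap<r$. It follows that $s=x-a$ is at least $1$, and
\begin{equation}\label{eq:facts}
y-1=b-s,\qquad x-y\ge2s-1,\qquad 3x\ge\tfrac32n\ge p^2+4p-2\ge9(p-1).
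\end{equation}
The last inequality is $(p-2)(p-3)+1\ge0$.

By Pascal's rule,
\[
\binom xp=\binom ap+\sum_{i=a}^{x-1}\binom i{p-1}
<\binom x{p-1}+s\binom{x-1}{p-1}.
\]
Dividing by $\binom{x-1}{p-1}$ and using $x\ge3(p-1)$, we get
\[
\frac xp<\frac{x}{x-p+1}+s\le\frac32+s,
\qquad\text{that is,}\qquad 2sp\ge2x-3p+1.
\]
Together with $q\ge p$ and \eqref{eq:facts}, this gives
\[
(q+1)(x-p+1)-py\ \ge\ p(x-y)+x+1-p^2\ \ge\ 3x-(p^2+4p-2)\ \ge\ 0.
\]
Consequently
\[
r^2\le\binom x{p-1}\binom y{q+1}
=\frac{py}{(q+1)(x-p+1)}\binom xp\binom{y-1}q
\le\binom{a+s}p\binom{b-s}q .
\]
On the other hand,
\[
\binom{a+s}p\binom{b-s}q
=\binom ap\binom bq\prod_{i=0}^{p-1}\Big(1+\frac s{a-i}\Big)
\prod_{i=0}^{q-1}\Big(1-\frac s{b-i}\Big).
\]
All factors are positive, since $b-s=y-1\ge q$. As $a\ge b$, the two factors
with the same index $i<p$ have product at most $1$. The remaining factors
are less than $1$. Therefore $r^2\le\binom ap\binom bq<r^2$, a
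contradiction.
\end{proof}

\begin{theorem}\label{thm:rank}
Let $m\ge3$ and assume that
\begin{equation}\label{eq:new}
n\ge\max\Big\{2m-1,\ \tfrac23\big((p^*)^2+4p^*-2\big)\Big\}.
\end{equation}
Then Algorithm~\ref{alg:dec} can compute rank $r$ if and only if
$r\le r_{\max}$, with $r_{\max}$ as in \eqref{eq:rmax}. In particular, this
holds under \eqref{eq:old}.
\end{theorem}

\begin{proof}
Suppose that $r$ has an admissible pair. Condition \eqref{eq:adm} is
unchanged by $(p,k)\mapsto(q,n-1-k)$, so there is one with $p\le p^*$.
Repeated use of Lemma~\ref{lem:balance} gives one with $p=p^*$. Now
$\min\{\binom k{p^*},\binom{n-1-k}{q^*}\}$ equals its nondecreasing first
term for $k\le k^*$, and its nonincreasing second term for $k>k^*$. Its
maximum is therefore attained at $k^*$ or $k^*+1$ and equals $r_{\max}$.
Hence $r\le r_{\max}$.

Conversely, let $r\le r_{\max}$, and take $p=p^*$ and a maximizing $k$. The
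choice $k=m-1$ shows that $r_{\max}\ge2$, so a maximizing $k$ exceeds $p$.
A generic $z$ has no zero entries, which gives (i) and (v). The determinant
of $V$ and the $r\times r$ minors of $W_l$ are nonzero polynomials in $z$,
because the $r!$ terms in each expansion are distinct monomials. This gives
(ii) and (iii). By (iii) the vectors $(z_{il}/z_{i0})_{l\in L}$ are
distinct, so (iv) holds for generic $\xi$. Theorem~\ref{thm:exact} now
applies.

Finally, \eqref{eq:old} implies \eqref{eq:new}. Indeed, with $p=p^*$ we have
$m\ge2p+1$, so \eqref{eq:old} gives $n\ge4p+1$ and $n\ge p^2+p$. The first
bound is at least $\frac23(p^2+4p-2)$ for $p\le3$, and the second is for
$p\ge4$.
\end{proof}

\begin{remark}\label{rem:rank}
The second term in \eqref{eq:new} is $m^2/6+O(m)$. It cannot simply be
omitted. For $m=15$ and $n=34$, formula \eqref{eq:rmax} gives
$\binom{16}7=11440$, whereas $(p,k)=(6,17)$ is admissible for
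$r=\min\{\binom{17}6,\binom{16}8\}=12376$.

The proof of \cite[Lemma~3.6]{GNY} asserts that the left side of
\cite[(3.18)]{GNY} is at most $1$ for all $p\le\frac{m-1}2$. For $m=11$,
$n=30$ and $p=5$, which satisfy \eqref{eq:old} and fall under its second
case, that quantity is
$\frac{15}{10}\cdot\frac5{11}\cdot\frac96=\frac{45}{44}$.
Theorem~\ref{thm:rank} shows that the statement of that lemma is
nevertheless correct.
\end{remark}

\section{Incomplete Tensor Approximations and Their Errors}\label{sc:err}

Suppose now that we know only an approximation $\widehat\cF$ of $\cF(z)$.
The following is \cite[Algorithm~4.1]{GNY}.

\begin{alg}\label{alg:approx}
(Approximation from entries with distinct labels.)
\begin{itemize}
\item[Step 1.] Run Algorithm~\ref{alg:dec} on $\widehat\cF_{\Omega_m}$, and
call the result $\hat z$.
\item[Step 2.] Starting from $\hat z$, minimize the residual
$\|(\widehat\cF-\cF(z'))_{\Omega_m}\|$ over $z'$.
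\item[Output:] A minimizer $z^*$, or any tuple $z^*$ whose residual is at
most that of $\hat z$.
\end{itemize}
\end{alg}

\begin{theorem}\label{thm:approx}
Let $z$ and $\xi$ satisfy {\rm(i)--(v)}. If
$\eps=\|(\widehat\cF-\cF(z))_{\Omega_m}\|$ is sufficiently small, then
\[
\dist(\hat z,z)=O(\eps),\qquad\dist(z^*,z)=O(\eps).
\]
Moreover, every $r$-tuple $z'$ for which the norm below is sufficiently
small satisfies
\begin{equation}\label{eq:inverse}
\dist(z',z)=O\big(\|(\cF(z')-\cF(z))_{\Omega_m}\|\big).
\end{equation}
The constants depend only on $z$ and $\xi$.
\end{theorem}

\begin{proof}
The least squares solution $(A^HA)^{-1}A^Hb$ is smooth in $(A,b)$ when $A$
has full column rank. A simple eigenvalue and its eigenline are smooth in
the matrix, and $e_i^HN_le_i$ depends on $e_i$ only through that line. Also,
$\lambda^{1/m}$ has a smooth branch near $\lambda_i\ne0$. So all runs on
inputs near $\cF(z)_{\Omega_m}$ are regular, and their output is a smooth
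function of the input. At $\cF(z)_{\Omega_m}$ the output is $z$, and
therefore $\dist(\hat z,z)=O(\eps)$.

Apply this with $\widehat\cF=\cF(z')$. The run is regular, so it returns
$z'$ by Theorem~\ref{thm:exact}. This proves \eqref{eq:inverse}. Finally,
$\hat z$ has residual $O(\eps)$, hence so does $z^*$. Thus
$\|(\cF(z^*)-\cF(z))_{\Omega_m}\|=O(\eps)$, and \eqref{eq:inverse} applies
to $z^*$.
\end{proof}

\section{Learning Diagonal Gaussian Mixtures}\label{sc:gmm}

Write $\Sigma_i=\diag(\sigma_{i0}^2,\dots,\sigma_{in}^2)$ and
$z_i=\omega_i^{1/m}\mu_i$. Independence of the coordinates within each
component gives
\begin{align}
(M_h)_R&=\textstyle\sum_i\omega_i\mu_i^R,&&R\in\Omega_h,\label{eq:mom}\\
(M_m-\cF(z))_{j,j,R}&=\textstyle\sum_i\sigma_{ij}^2\,\omega_i\mu_i^R,
&&R\in\Omega_{m-2},\ j\notin R,\label{eq:var}
\end{align}
where $j,j,R$ lists the label $j$ twice and then the elements of $R$. Fix an
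order $t<m$, and let $\widehat M_m$ and $\widehat M_t$ be estimates of $M_m$
and $M_t$. The following is \cite[Algorithm~5.1]{GNY}. We omit its
construction of a starting point for Step~2, which does not enter the
analysis.

\begin{alg}\label{alg:gmm}
(Estimating the mixture.)
\begin{itemize}
\item[Step 1.] Run Algorithm~\ref{alg:approx} on $\widehat M_m$ to get
$z^*$. Choose $m$th roots of unity $\eta_i$ minimizing
$\|\operatorname{Im}(\eta_iz_i^*)\|$, and put
$\check z_i=\operatorname{Re}(\eta_iz_i^*)$.
\item[Step 2.] Among probability vectors $\omega'$ and real vectors
$\mu_i'$, find a global minimizer $(\omega^*,\mu^*)$ of
\[
\sum_{h\in\{t,m\}}\Big\|\Big(\widehat M_h-
\sum_i\omega_i'(\mu_i')^{\otimes h}\Big)_{\Omega_h}\Big\|^2 .
\]
\item[Step 3.] For each $j$, find the nonnegative least squares solution
$(\theta_{ij})_i$ of
\[
(\widehat M_m-\cF(\check z))_{j,j,R}
=\textstyle\sum_i\theta_{ij}\,\omega_i^*(\mu_i^*)^R,
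\qquad R\in\Omega_{m-2},\ j\notin R.
\]
\item[Output:] $\omega_i^*$, $\mu_i^*$ and
$\Sigma_i^*=\diag(\theta_{i0},\dots,\theta_{in})$.
\end{itemize}
\end{alg}

\begin{theorem}\label{thm:gmm}
Suppose that $z$ and $\xi$ satisfy {\rm(i)--(v)} and that the vectors
$[\mu_i]_{\Omega_t}$ are linearly independent. If
$\eps=\max\{\|\widehat M_m-M_m\|,\|\widehat M_t-M_t\|\}$ is sufficiently
small, then after reordering the components,
\[
|\omega_i^*-\omega_i|=O(\eps),\qquad
\|\mu_i^*-s_i\mu_i\|=O(\eps),\qquad
\|\Sigma_i^*-\Sigma_i\|=O(\eps).
\]
Here $s_i=\pm1$, and $s_i=1$ unless $m$ and $t$ are both even. The constants
depend only on the mixture and on $\xi$.
\end{theorem}

\begin{proof}
The vectors $z_i$ are real and nonzero, so a nonreal $m$th root of unity
times $z_i$ stays at a fixed positive distance from $\bR^d$. With
\eqref{eq:mom} and Theorem~\ref{thm:approx}, this shows that
$\dist(\check z,z)=O(\eps)$. Hence $\cF(\check z)=\cF(z)+O(\eps)$.

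The true parameters are feasible in Step~2, so the objective at
$(\omega^*,\mu^*)$ is $O(\eps^2)$. Apply \eqref{eq:inverse} to the real
vectors $z_i'=(\omega_i^*)^{1/m}\mu_i^*$. After reordering,
$z_i'=s_iz_i+O(\eps)$ with $s_i=\pm1$ and $s_i^m=1$. Put $c=1-t/m>0$. As
$0\le\omega_i^*\le1$, the term of order $t$ gives
\[
\sum_i\big(s_i^t(\omega_i^*)^c-\omega_i^c\big)[z_i]_{\Omega_t}=O(\eps).
\]
By independence each coefficient is $O(\eps)$. Since $\omega_i>0$, it
follows that $s_i^t=1$ and $\omega_i^*=\omega_i+O(\eps)$. Hence
$\mu_i^*=s_i\mu_i+O(\eps)$.

Because $s_i^{m-2}=1$, the system in Step~3 is an $O(\eps)$ perturbation of
\eqref{eq:var}. The feasible point $(\sigma_{ij}^2)_i$ has residual
$O(\eps)$, and so does the minimizer. It therefore suffices to show that
\eqref{eq:var} has full column rank. Take $l=j$ if $j\in L$, and any
$l\in L$ otherwise. The rows $R=S\cup J$ with
$S\in\binom{K\setminus\{j\}}{p-1}$ and $J\in\cO_l$ form the matrix with
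columns
\[
\omega_i\,[\mu_i]_{\binom{K\setminus\{j\}}{p-1}}\otimes[\mu_i]_{\cO_l}.
\]
The first factors are nonzero, since by (ii) each $\mu_i$ has at least $p$
nonzero entries in $K$. The second factors are independent by (iii).
\end{proof}

\begin{remark}\label{rem:sign}
When $m$ and $t$ are both even, the signs cannot be avoided: replacing every
$\mu_i$ by $-\mu_i$ changes neither $M_m$ nor $M_t$. The statement of
\cite[Theorem~5.2]{GNY} has no signs and needs this correction. There $t$ is
the least integer with $\binom dt\ge r$, which equals $2$ for $d=15$, $m=6$,
$r=20$. The ambiguity disappears if $t$ is chosen to be the odd one of $p$
and $p+1$. The vectors $[\mu_i]_{\Omega_t}$ are then automatically
independent, by (i) and (ii) applied to the rows $S$ or $\{0\}\cup S$ with
$S\in\cB$.
\end{remark}

\section{Conclusion}

The rank formula of Guo, Nie and Yang rests on two facts. Their algorithm
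recovers a generic decomposition whenever \eqref{eq:adm} holds, and
\eqref{eq:adm} is easiest to satisfy when $m-1$ is split evenly. The first
fact follows from a matrix factorization and the second from
Lemma~\ref{lem:balance}. We do not know the exact range of dimensions in
which the even split is optimal. It contains the range \eqref{eq:new}, but
by Remark~\ref{rem:rank} it does not contain all $n\ge2m-1$.

\end{document}
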